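# A SHORT ANALYSIS OF NESTED DISSECTION FOR TOTAL VARIATION-BASED IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the cost bounds of D. Goldfarb and W. Yin for the sparse Cholesky factorization in their second-order cone method for denoising an $n\times n$ image. Under nested dissection the factorization takes $\frac{31}{4}n^2\log_2 n+O(n^2)$ storage and at most $\frac{917}{84}n^3+O(n^2\log_2 n)$ multiplications. The proof uses one double count and one quadratic inequality, and involves no recurrences. The stated constant $943/84$ is thus valid as an upper bound, though it is not exact; the exact constant for the ordering to which it refers is $799/84$. We also prove their formula for the Lagrange multiplier of the discrete problem, for a positive noise level. When the multiplier is positive, the constrained and penalized problems have the same unique solution.

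**Key words.** total variation, second-order cone programming, nested dissection, Cholesky factorization.

**AMS subject classifications.** 65F05, 65F50, 68U10, 90C25.

## 1. Introduction.

A standard way to remove noise from an $n\times n$ image $f$ without blurring its edges, due to Rudin, Osher and Fatemi [11], is to solve

$$\min\ TV(u)\quad\text{s.t.}\quad \|f-u\|\le\sigma, \tag{1.1}$$

or its penalized form

$$\min\ TV(u)+\lambda\|f-u\|^2. \tag{1.2}$$

Goldfarb and Yin [8] write (1.1) as a second-order cone program (SOCP) and apply an interior-point method, each iteration of which factors a large sparse matrix. The main result derived in [8] is that nested dissection reduces the storage and the number of multiplications for this factorization to

$$\tfrac{31}{4}n^2\log_2 n+O(n^2)\qquad\text{and}\qquad\tfrac{943}{84}n^3+O(n^2\log_2 n). \tag{1.3}$$

Their one numbered theorem, Theorem 5.1, is stated without proof and recovers $\lambda$ from the dual SOCP. We treat both results.

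The difficulty in (1.3) lies in the constants. Subregions that touch the border of the image are cheaper than the others, and ignoring this gives $\frac{371}{12}n^3$ multiplications, almost three times too many. The derivations of such constants known to us therefore count corner, side and interior subregions separately. George [6] does so level by level. Rose and Whitten [10] and George and Liu [7] use coupled recurrences. Following [10], the proof in [8] introduces four families of graphs, computes the separator costs for each, and solves four recurrences for each cost.

We show that the bounds need no such classification. The storage for a separator is linear in the boundary length of the region it cuts, and the multiplications are bounded by a linear function of that length. Hence only the *total* boundary length at each level matters, and this is twice the length of the earlier cuts.

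The ingredients are classical. Elimination as the merging of elements goes back to George [6] and to Eisenstat, Schultz and Sherman [5]. Tracking total boundary size is familiar from separator arguments such as [9]. The quadratic inequality is the one behind the Bhatia–Davis variance bound [2]. Our contribution is to combine them so as to obtain (1.3) directly.

Section 2 fixes the notation. In section 3 we prove the cost bounds for all $n$ and for both orderings described in [8]. Section 4 concerns the multiplier. The Appendix, on which nothing else depends, finds the exact multiplication constants and shows that the second expression in (1.3) can only be read as an upper bound.

## 2. Notation and Preliminaries.

Let $n\ge2$ and regard the pixels as unit squares. A *wall* is a side shared by two pixels. Let $D$ be the forward difference matrix, with one row for each wall. Write $(Du)_{ij}$ for the vector of the at most two forward differences at pixel $(i,j)$, so that $TV(u)=\sum_{i,j}\|(Du)_{ij}\|$. All norms are Euclidean.

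With $v=f-u$ and $p=Du$, problem (1.1) becomes the SOCP of [8, (3.2)]:

$$\begin{array}{ll}\min&\sum_{(i,j)\ne(n,n)}t_{ij}\\ \text{s.t.}&p+Dv=Df,\quad v_0=\sigma,\\ &\|p_{ij}\|\le t_{ij}\ \text{ for }(i,j)\neq(n,n),\quad\|v\|\le v_0.\end{array}\tag{2.1}$$

The matrix to which (1.3) refers comes from the equations $p+Dv=Df$ and is

$$M=I+DD^\top .$$

The nodes of its graph are the walls, and two walls are adjacent exactly when they are sides of a common pixel.

We use the cost model of [8], which ignores accidental cancellation. Eliminating a node deletes it and joins its neighbors pairwise. If its degree at that moment is $d$, the step costs $d+1$ storage locations and $d(d+3)/2$ multiplications.

## 3. Nested Dissection.

### 3.1. The Ordering.

The dissection proceeds in rounds, indexed by the powers of two $m=1,2,4,\dots$ with $2m\le n$. At the start of round $m$ the image is divided into an $m\times m$ array of cells. Each cell is halved by a horizontal *cut*, and each half is then halved by a vertical cut. An odd length $2\ell+1$ is always split as $\ell+(\ell+1)$, so after round $m$ every side length is within $1$ of $n/(2m)$.

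The walls inside the final cells are eliminated first. The cuts follow, in the reverse of the order in which they were made. We call this the *basic ordering*; it is the one in section 4 of [8].

The *modified ordering* is the one in the appendix of [8]. The three cuts in a cell form a cross with four arms, and for $m\geq 2$ the arms are reordered in two cases.

- If the cell has exactly one side on the border, the full-length cut is taken perpendicular to that side.
- In a corner cell, the two arms that end on the border are eliminated first, one after the other, and then the other two together.

### 3.2. The Cost of a Cut.

Think of eliminating a wall as knocking it down, and call the resulting connected sets of pixels *rooms*. A wall *touches* a room if at least one of its two pixels lies in the room. At every moment,

> two remaining walls are adjacent if and only if they touch a common room.

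This is true at the start. When a wall between rooms $P$ and $Q$ (possibly equal) is eliminated, its neighbors are the other remaining walls touching $P\cup Q$. These become pairwise adjacent, while $P\cup Q$ becomes a room, so the statement stays true.

When the turn of a cut comes, the two halves of its region are rooms with no walls left inside them. Suppose that the cut has $s$ walls and that $b$ walls separate the region from the rest of the image. Then the walls of the cut are eliminated with degrees

$$b+s-1,\quad b+s-2,\quad\dots,\quad b.$$

In round $m$ we have $b,s=O(n/m)$. Summing over these degrees, the cut costs

$$sb+\tfrac12s^2+O(n/m)\ \text{ storage},\qquad w(b,s)+O(n^2/m^2)\ \text{ multiplications},\tag{3.1}$$

where

$$w(b,s)=\tfrac16\left((b+s)^3-b^3\right).$$

Changing $b$ and $s$ by $O(1)$ does not affect (3.1). So from now on we let $b$ and $s$ be the lengths they would have if every cut bisected its region exactly.

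Round $m$ has $3m^2$ cuts, so the errors in (3.1) add up to $O(n^2)$ storage and $O(n^2\log_2n)$ multiplications. The final cells have at most $2\times2$ pixels. The walls inside them therefore have bounded degree when eliminated, and cost $O(n^2)$ in all.

### 3.3. Storage and Multiplications.

**Theorem 3.1.** *Under either ordering, the Cholesky factorization of $M$ takes $\frac{31}{4}n^2\log_2n+O(n^2)$ storage and at most $\frac{917}{84}n^3+O(n^2\log_2n)$ multiplications. In particular, the bounds (1.3) hold.*

*Proof.* Consider the basic ordering. Every line already drawn across the image has length $n$ and is counted in $b$ once from each side. There are $2m-2$ such lines before the horizontal cuts of round $m$, and $3m-2$ before the vertical ones. This gives the following table.

| round $m$ | number of cuts | $s$ | $\sum b$ |
|---|---|---|---|
| horizontal | $m^2$ | $n/m$ | $(4m-4)n$ |
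| vertical | $2m^2$ | $n/(2m)$ | $(6m-4)n$ |

By the table, the storage for round $m$ is

$$\sum\left(sb+\tfrac12s^2\right)=\left(\frac{31}{4}-\frac6m\right)n^2.$$

There are $\lfloor\log_2n\rfloor$ rounds and $\sum 1/m<2$, which proves the storage formula.

For the multiplications we use the identity

$$w(b,s)=\tfrac92s^2b-\tfrac{35}{6}s^3-\tfrac12s(b-2s)(6s-b).\tag{3.2}$$

Every region is an $s\times s$ or $s\times2s$ rectangle, so $b\le6s$. Every region other than the whole image has at least half of its perimeter, or else one side of length $2s$, inside the image, so $b\ge2s$. Thus the last term of (3.2), taken with its sign, is nonpositive for every cut but the first. For the first cut $b=0$ and $s=n$, and it equals $6n^3$.

The other two terms are summed from the table. Since $\sum 1/m=2+O(1/n)$ and $\sum1/m^2=\frac43+O(1/n^2)$,

$$\sum s^2b=n^3\sum_m\left(\frac{11}{2m}-\frac5{m^2}\right)=\frac{13}{3}n^3+O(n^2),\qquad \sum s^3=n^3\sum_m\frac5{4m}=\frac52n^3+O(n^2).$$

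Therefore

$$\sum w(b,s)\le\left(6+\frac92\cdot\frac{13}3-\frac{35}6\cdot\frac52\right)n^3+O(n^2)=\frac{917}{84}n^3+O(n^2).\tag{3.3}$$

This proves the theorem for the basic ordering.

The modified ordering costs no more. Each cross is still removed by three merges of two rooms, so (3.1) applies, and the rooms before and after its removal are the same as in the basic ordering. With $a=n/(2m)$, the only changes are in merges with $s=a$:

- in each of the four corner cells, one value $b=5a$ becomes $4a$;
- in each of the other $2(m-2)$ cells on the top or bottom border, the pair of values $b=4a,\,6a$ becomes $5a,\,5a$.

Since $w$ is increasing and convex in $b$, the sum of the $w(b,s)$ does not increase. The storage changes by $4a^2$ in round $m$, hence by $O(n^2)$ in all. ∎

## 4. The Lagrange Multiplier.

The equivalence of constrained and penalized problems is well known; see [3, 4]. The following standard duality argument gives the explicit formula in Theorem 5.1 of [8].

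Write (2.1) as $\min\{c^\top x:Ax=h,\ x\in\mathcal K\}$, where $\mathcal K$ is a product of second-order cones. Its dual is

$$\max\{h^\top y:\ z=c-A^\top y\in\mathcal K\}.$$

The conic duality theorem [1] says that if the primal is strictly feasible and bounded below, then the dual optimum is attained and the two optimal values agree. This applies when $\sigma>0$: take $v=0$ and all $t_{ij}$ large.

**Theorem 4.1.** *Let $\sigma>0$, let $(y,z)$ be dual optimal, and let $(z_0;\bar z)$ be the block of $z$ corresponding to $(v_0;v)$. If $2\lambda\sigma=z_0$, then every solution of (1.1) solves (1.2). If $z_0>0$, the two problems have the same unique solution.*

*Proof.* Problem (1.1) has a solution by compactness. Let $u^*$ be any solution, so that $TV(u^*)=h^\top y$. Given any image $u$, define $x$ by

$$v=f-u,\qquad p=Du,\qquad t_{ij}=\|p_{ij}\|,\qquad v_0=\sigma.$$

Then $Ax=h$ and $c^\top x=TV(u)$. Each block $(t_{ij};p_{ij})$ lies in its cone, and so contributes a nonnegative amount to $z^\top x$. Using $\|\bar z\|\le z_0=2\lambda\sigma$, we get

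$$TV(u)-TV(u^*)=z^\top x\ \ge\ z_0\sigma+\bar z^\top v\ \ge\ 2\lambda\sigma(\sigma-\|v\|)\ \ge\ \lambda(\sigma^2-\|v\|^2).$$

The last step is $\lambda(\sigma-\|v\|)^2\ge0$. Since $\|f-u^*\|\le\sigma$, it follows that $u^*$ solves (1.2). If $z_0>0$, the objective of (1.2) is strictly convex and has no other minimizer. ∎

The condition $z_0>0$ is not mentioned in [8], but it is necessary for the solution sets to coincide. When $z_0=0$, every constant image solves (1.2), whereas the feasible set of (1.1) is bounded.

## Appendix.

Here we recover the exact multiplication constants by keeping the term that was dropped in (3.3). For a cut with $b=ks$ it has size $\frac12(k-2)(6-k)s^3$. This is $\frac32s^3$ for $k=3$ or $5$, is $2s^3$ for $k=4$, and vanishes for $k=2$ or $6$. Nothing was dropped in round $1$.

In a round $m\ge2$, the cuts that contribute are as follows.

- Of the horizontal cuts, $4(m-2)$ have $k=3$ and $(m-2)^2$ have $k=4$.
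- Of the vertical cuts, $4$ have $k=3$, $2(m-2)$ have $k=4$, and $4(m-1)$ have $k=5$.

The total dropped is therefore

$$n^3\sum_{m\ge2}\frac{(2m^2-2m-4)+\frac18(10m-8)}{m^3}=\left(2-\frac14-\frac57\right)n^3+O(n^2)=\frac{87}{84}n^3+O(n^2).$$

Hence the basic ordering takes $\frac{830}{84}n^3+O(n^2\log_2n)$ multiplications.

For the modified ordering, $w(ka,a)$ equals $\frac{61}{6}a^3$, $\frac{91}{6}a^3$ and $\frac{127}{6}a^3$ for $k=4,5,6$. The two changes listed in the proof of Theorem 3.1 thus save $5a^3$ and $a^3$, respectively. The total saving is

$$n^3\sum_{m\ge2}\frac{20+2(m-2)}{8m^3}=\frac{31}{84}n^3+O(n^2).$$

Hence the modified ordering takes $\frac{799}{84}n^3+O(n^2\log_2n)$ multiplications.

This agrees with the recurrences (6.16)–(6.19) of [8]. With the separator costs given there, they yield the leading coefficients $\frac{371}{12}$, $\frac{283}{12}$, $\frac{479}{28}$ and $\frac{799}{84}$ for the families $C$, $B$, $A$ and $G$. The value $\frac{943}{84}$ appears to be a slip in solving them.
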